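# Logarithmic Curvature Tolls: Selfish Routing with Near-Minimal Bottleneck Flow on Random Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Curvature-based congestion pricing charges a link according to the degrees of its endpoints, with a formula that has so far been chosen empirically. We ask which formula is right. Our setting is a uniformly random two-way network on $n$ nodes with equal capacities and a diffuse demand independent of the wiring. The degrees $k_v$ lie between $3$ and $n^{1/50}$, have bounded third moment, and have a limiting law that meets a non-lattice condition. Charge each link $(u,v)$ a multiple of $\log((k_u-1)(k_v-1))$, with a multiplier at least a large constant times $\log n$ times the link costs. We prove that, with high probability, the Wardrop flow on every link is then within a factor arbitrarily close to one of the least bottleneck flow a planner can achieve. For finitely many degrees, each of positive frequency, this formula is unique up to scale. Every other positive symmetric degree rule, including squared Forman–Ricci curvature, overloads some link by an arbitrarily large factor once its multiplier is large.

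## I. INTRODUCTION

Selfish route choice can concentrate traffic on a few links. Pigouvian tolls correct route choice, but they require knowledge of the demand [1]. Paul et al. [2] therefore add a fixed penalty built from the Forman–Ricci curvature (FRC) and report better bottleneck protection. Their theorems hold for every fixed nonnegative penalty, so the case for curvature itself is experimental.

Away from triangles, FRC depends only on the two endpoint degrees. Can a toll that reads nothing else make selfish users protect bottlenecks as well as a planner who knows the graph and the demand? If so, which function of the degrees should it be? We answer both questions for random networks with prescribed degrees.

Degree-based and iteratively tuned routing weights have been studied by simulation [3], [4]. For centrally planned flows, the order of the optimal congestion is known on bounded-degree expanders [5], and sharp constants are known on complete graphs and hypercubes with random capacities [6], [7]. Shortest paths can be much less even: with random lengths on the complete graph, their edge flows have a nondegenerate limit law [8]. We know of no earlier proof that a local weight makes shortest-path or selfish routing asymptotically optimal on the worst link of an irregular random network.

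The formula we use is known in geometry. Lim [9] proved that it minimizes the volume entropy of a graph. Its average governs the irregular Moore bound [10] and the mixing time of non-backtracking walks [11], and the latter suggests the planner's optimal value. These results do not control the shortest-path load of an individual link, which is our subject.

**Contributions.** Under the assumptions of Section IV we prove the following.

*(1) Splitting:* Under the logarithmic toll, the share of a source's demand that can begin with a given initial segment is essentially at most that segment's random-walk probability (Proposition 2).

*(2) Optimality:* Every routing on nearly toll-shortest paths is near-optimal on its most loaded link. So is the Wardrop equilibrium for a large enough multiplier (Theorem 1).

*(3) Uniqueness:* For finitely many degrees of positive frequency, every positive symmetric degree rule not proportional to ours loses an unbounded factor as its multiplier grows (Theorem 2).

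## II. PRELIMINARIES

### A. Two-Way Networks and Wardrop Equilibrium

A network is a simple graph on $n$ nodes with degrees $k_v\ge3$. Each edge gives two opposite *links*, so there are $m=\sum_vk_v$ links. The demands $d_{st}\ge0$, for $s\ne t$, have total $D>0$. A feasible flow splits each demand among simple paths and induces link flows $f_e$. Capacities are equal, so the *bottleneck flow* is $\max_ef_e$.

Each latency $\ell_e$ is nonnegative, continuous and strictly increasing. BPR latencies are an example.

**Definition 1 (Wardrop equilibrium).** A feasible flow is a Wardrop equilibrium (WE) under the toll $\tau$ if every used path minimizes $\sum_e(\ell_e(f_e)+\tau_e)$ among the paths with its endpoints.

A WE exists even for nondecreasing continuous latencies. Its link flows are unique for strictly increasing ones [1].

### B. Random Networks

We draw the graph uniformly among simple graphs with the given degrees. "Whp" means with probability tending to one as $n\to\infty$.

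The proofs use the *pairing model*, in which node $v$ has $k_v$ half-edges and all half-edges are matched uniformly at random. We identify a link with the half-edge at its tail. If $\sum_vk_v^2=O(n)$, the pairing is simple with probability bounded away from zero [12], so whp statements transfer to the simple graph. If $3\le k_v\le n^{1/50}$, it is whp connected [13, Lemma 5.3].

### C. Non-Backtracking Walks

Put $X_v=\log(k_v-1)\ge\log2$. For a walk $Q$ through $s=v_0,\dots,v_j=t$, define
$$|Q|=\log\frac{k_s}{k_s-1}+\sum_{i<j}X_{v_i},\qquad \|Q\|=|Q|+\log k_t .$$
Reversal preserves $\|Q\|$. Let $\operatorname{dist}(s,t)$ be the least value of $|Q|$ over walks from $s$ to $t$. For adjacent $v,v'$,
$$\operatorname{dist}(s,v')\le\operatorname{dist}(s,v)+X_v. \tag{1}$$

The *non-backtracking random walk* leaves each node by a uniformly chosen link, other than the reverse of the link just used. Started at $s$, it begins with a given nonempty non-backtracking walk $Q$ with probability $\mathrm e^{-|Q|}$.

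**Counting bound.** From any starting node or link, at most $2\mathrm e^L$ nonempty initial segments have probability at least $\mathrm e^{-L}$. Indeed, their number is the expected sum, along one trajectory, of those reciprocal probabilities that are at most $\mathrm e^L$. These reciprocals at least double at each step.

## III. PROBLEM STATEMENT AND SOLUTION APPROACH

**Problem Statement.** As in [2], the toll is $\tau^0+\lambda\mu$. Here $\tau^0\ge0$ is a base toll, such as a stale Pigouvian toll, and $\mu$ is a structural penalty. We seek a $\mu$ that depends only on endpoint degrees and makes the WE minimize the bottleneck flow for large $\lambda$.

**Design of the penalty weight.** For $e=(u,v)$, set
$$\mu_e=\tfrac12\big(\log(k_u-1)+\log(k_v-1)\big),\qquad f^*=\frac{D\log n}{\sum_vk_v\log(k_v-1)} .$$
On a link in no triangle, the FRC satisfies $-F_e=(k_u-2)+(k_v-2)$. Thus $-F_e$ is the linearization of $2\mu_e$ at degree two.

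The $\mu$-length of a path $P$ from $s$ to $t$ is
$$\mu(P)=\|P\|-\log(k_sk_t)+\tfrac12(X_s+X_t)\le\|P\|. \tag{2}$$
Call $P$ *$\varepsilon$-shortest* if $\mu(P)$ is within $\varepsilon$ of the minimum. Equivalently, $|P|\le\operatorname{dist}(s,t)+\varepsilon$.

We measure $\lambda$ against the link costs
$$B(\kappa)=\max_e\big(\ell_e(\kappa f^*)+\tau^0_e\big).$$

**Approach.** We let the continuations of a path compete with all other routes for destinations. The exploration we use is standard in first-passage percolation [14], [15]. With independent random lengths, competitors win random shares [15]. Under $\mu$, a natural mass is conserved at every branching, and an exchangeability argument bounds the shares by this mass.

## IV. THEORETICAL ANALYSIS

Fix a constant $R$. Let $q_n(k)$ be the fraction of half-edges at nodes of degree $k$.

**(A1) Degrees:** $3\le k_v\le K:=n^{1/50}$, $\sum_vk_v^3\le Rn$, and $q_n(k)\to q(k)$ for every $k$.

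**(A2) Non-lattice law:** The numbers $\log(k-1)$ with $q(k)>0$ are not all integer multiples of one positive number. This holds, for example, if $q(3),q(4)>0$.

**(A3) Diffuse demand:** The demand is fixed before the graph is drawn, and $d_{st}\le RDk_sk_t/m^2$. Uniform demand and degree-proportional gravity demand both qualify.

Latencies and base tolls may depend on the graph.

### A. The Planner's Lower Bound

**Proposition 1.** *Under (A1) and (A3), every feasible flow has $\max_ef_e\ge(1-o(1))f^*$.*

*Proof.* Let $L=\log n-\sqrt{\log n}$. A destination $t$ with $\operatorname{dist}(s,t)+\log k_t\le L$ yields $k_t-1\ge2k_t/3$ non-backtracking walks $Q$ from $s$ with $|Q|\le L$. By the counting bound, such destinations have total degree at most $3\mathrm e^L$. By (A3), all such pairs together carry $o(D)$ demand.

Also $\sum_{s,t}d_{st}\log(k_sk_t)=O(D)$. Hence (2) gives $\sum_e\mu_ef_e\ge(1-o(1))D\log n$. Divide by $\sum_e\mu_e=\sum_vk_vX_v$. ∎

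### B. Exploring the Network

Sections IV-B to IV-D assume (A1)–(A3). Fix $\varepsilon\in(0,0.04]$ and put $a_0=\log(4/\varepsilon)$. Implicit constants may depend on $\varepsilon$, but constants written $C$ do not.

Let $X^{(n)}$ and $X$ be distributed as $\log(k-1)$ under $q_n$ and $q$. Let $Y_b$ be the amount by which a random walk from $0$ with steps $X^{(n)}$ exceeds $b$ when it first reaches $[b,\infty)$. Define
$$g(z)=\frac1{\mathbb EX}\int_0^z\mathrm e^r\,\mathbb P(X>r)\,dr .$$
This function is continuous, bounded, and positive for $z>0$.

**Lemma 1 (Overshoot).** *For each $z\in[0,\infty]$, we have $\mathbb E[\mathrm e^{Y_b}\mathbf 1\{Y_b\le z\}]\to g(z)$ as $n,b\to\infty$ jointly. Also $\mathbb P(Y_b>y)\le C\mathrm e^{-2y}$ for $b>0$ and $y\ge0$.*

*Proof.* The walk visits each half-open interval of length $\log2$ at most once. So by (A1),
$$\mathbb P(Y_b>y)\le\sum_{i\ge0}\mathbb P(X^{(n)}>y+i\log2)\le C\mathrm e^{-2y}.$$

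Fix a large $b_0$. With probability $1-O(\mathrm e^{-b_0})$, the walk first enters $[b-b_0,\infty)$ at a point at most $b-b_0/2$. It then needs at most $2b_0$ further steps. These can be coupled to steps of law $X$ with probability $1-o(1)$.

For the non-lattice law $X$, the overshoot over a distant level converges weakly to the density $\mathbb P(X>r)/\mathbb EX$ [16, Ch. XI]. Let $b_0\to\infty$ and use the tail bound for uniform integrability. ∎

**The exploration.** It has a source $s$ and a level $T$. It may also have a *seed* $(x_0,a)$, where $x_0$ is a half-edge at a node $u\ne s$ and $a$ is a number.

- Initially $s$ is discovered and blue, with label $\operatorname{dist}(s,s)$. All its half-edges are active.
- If there is a seed, $u$ is also discovered. It is red with label $a$, and its half-edges other than $x_0$ are active.
- An active half-edge $x$ at $v$ has the color of $v$, *time* $T_x=\text{label}(v)+X_v$, and *mass* $\mathrm e^{-T_x}$.
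- A step *fires* the earliest active $x$ that is either blue with $T_x<T$ or red with $T_x<T+\varepsilon$. Ties are broken in a fixed order. The partner of $x$ is revealed, and both half-edges become inactive.
- If the partner lies at an undiscovered node, that node is discovered with the color of $x$ and label $T_x$. Its other half-edges become active. Otherwise the step is a *collision*.

The exploration ends when nothing can fire. The initial blue and red masses are $1$ and $\mathrm e^{-a}$, and only collisions change them.

Call $s$ *good* if its exploration without a seed has no collision before time $a_0$, and *bad* otherwise. An exploration is *admissible* if $s$ is good and one of the following holds:

- there is no seed and $T=(\frac12+\varepsilon)\log n$;
- $T=0.8\log n$, $a\in\varepsilon\mathbb Z\cap[a_0,0.6\log n]$, and $\operatorname{dist}(s,u)>a$.

Let $N_{\rm blue}(z)$ and $N_{\rm red}(z)$ count the half-edges of each color that are active at the end and have time at most $T+z$.

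**Lemma 2 (Frontier sizes).** *Whp the bad nodes have total degree at most $\sqrt{\log n}$, and every admissible exploration satisfies, for all $z\ge\varepsilon$,*
$$N_{\rm blue}(z)\ge(1-2\varepsilon)\mathrm e^Tg(z),\qquad N_{\rm red}(z)\le(1+\varepsilon)\mathrm e^{T+\varepsilon-a}g(z). \tag{3}$$

*Proof.* *Bad nodes.* A bad node has degree below $\mathrm e^{a_0}$. At most $2\mathrm e^{a_0}$ steps occur before time $a_0$, and each adds $O(1)$ half-edges in expectation. So a node is bad with probability $O(1/n)$. Markov's inequality gives the first claim.

*Early collisions.* There are $O(n^2\log n)$ choices of parameters. Put $T_0=0.1\log n$. By the counting bound, $O(n^{0.1})$ steps occur before $T_0$. Three of them collide with probability $O((Kn^{-0.8})^3)=O(n^{-2.34})$. So whp no exploration has three such collisions.

An admissible exploration has no collision before time $a_0$, since $s$ is good and blue cannot yet reach $u$. A later collision removes at most two half-edges, each of mass at most $\mathrm e^{-a_0}$. The blue mass at time $T_0$ is therefore at least $1-4\mathrm e^{-a_0}=1-\varepsilon$.

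*The blue count.* Fix $z$ and put $H(b)=\mathbb E[\mathrm e^{Y_b}\mathbf 1\{Y_b\le z\}]$. Then $0\le H(b)\le K$ for $b\ge-\log K$, and $H(b)=\mathbb EH(b-X^{(n)})$ for $b>0$. Track
$$M=\sum_{x\text{ active, blue}}\mathrm e^{-T_x}H(T-T_x).$$
At time $T_0$ the active blue times are at most $0.12\log n$. So $M\ge(1-\varepsilon)g(z)-o(1)$ by Lemma 1. At the end, $M=\mathrm e^{-T}N_{\rm blue}(z)$.

Firing $x$ changes $M$ by at most $3K\mathrm e^{-T_x}$, because an active partner has time at least $T_x-\varepsilon$. Discovered nodes own $O(K\mathrm e^T)=O(n^{0.82})$ half-edges. Hence, except with probability $O(n^{-0.18})$, the partner can be coupled to a uniform half-edge and lies at an undiscovered node. By the identity for $H$, the conditional mean change is $O(n^{-0.16})\mathrm e^{-T_x}$.

Each generation carries at most the initial mass, and $O(\log n)$ generations fire. So the fired masses sum to $O(\log n)$, and the total drift is $o(1)$. After $T_0$, the squares of the predictable increment bounds sum to
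$$O(K^2\mathrm e^{-T_0}\log n)=O(n^{-0.06}\log n).$$
By Azuma's inequality, any fixed positive deviation has probability at most $\exp(-n^{0.05})$ for large $n$.

*The red count.* Track
$$\mathrm e^a\sum_{x\text{ active, red}}\mathrm e^{-T_x}H(T+\varepsilon-T_x)$$
from time $a+T_0$. Active red times are then at most $0.72\log n$, so the sum is at most $g(z)+o(1)$. Blue steps can only decrease it. The red steps obey the estimates above, with masses multiplied by $\mathrm e^a$. The final value is at least $\mathrm e^{a-T-\varepsilon}N_{\rm red}(z)$.

Apply both bounds on a fine finite grid of $z\in[\varepsilon,\infty]$ and take a union bound. Monotonicity in $z$ and $g(z)\ge g(\varepsilon)>0$ give (3). ∎

**Lemma 3 (Distances).** *Whp any two good nodes are joined by a path with $\|P\|\le(1+2\varepsilon)\log n+2$.*

*Proof.* Explore from $s$ and from $t$ without seeds, with $T=(\frac12+\varepsilon)\log n$. Let $A_s$ and $A_t$ be the final active half-edges of time at most $T+1$. By (3), both sets have size $\Omega(\mathrm e^T)$.

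If a member of one set lies at a node discovered by the other exploration, concatenation gives $\|P\|\le2T+1$. Otherwise the two sets are disjoint and unrevealed. No edge joins them with probability at most $\exp(-|A_s||A_t|/2m)=\exp(-\Omega(n^{2\varepsilon}))$. A joining edge gives $\|P\|\le2T+2$. Take a union bound over pairs. ∎

### C. How Shortest Paths Split

Put $d_s=\sum_td_{st}$ and $\theta_s=md_s/(Dk_s)$. Then $0\le\theta_s\le R$ and $\sum_sk_s\theta_s/m=1$.

For a path $Q$ from $s$, let $d(Q)$ be the sum of $d_{st}$ over the good nodes $t$ that have an $\varepsilon$-shortest path beginning with $Q$.

**Proposition 2 (Splitting).** *Whp, for every good $s$ and every path $Q$ from $s$ with $a_0+1\le|Q|\le0.6\log n$,*
$$d(Q)\le(\theta_s+C\varepsilon)\,\frac Dm\,k_s\mathrm e^{-|Q|}. \tag{4}$$

*Proof.* Fix $s$ and a seed $(x_0,a)$ at $u$, with $a\in\varepsilon\mathbb Z\cap[a_0,0.6\log n]$. For a simple path $u=v_0,\dots,v_j=t$ that does not leave through $x_0$, put $r_i=a+\sum_{l<i}X_{v_l}$. Call $t$ *captured* if some such path has
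$$r_j<\operatorname{dist}(s,t)\le1.1\log n .$$

Given $Q$, let $x_0$ be the half-edge through which it enters its last node. Choose $a\in\varepsilon\mathbb Z$ with $|Q|-3\varepsilon<a\le|Q|-2\varepsilon$. By Lemma 3, every $t$ counted in $d(Q)$ is captured. It therefore suffices to bound the captured demand for each fixed seed.

By (1), a capturing path has $r_i<\operatorname{dist}(s,v_i)$ for all $i$. In particular, nothing is captured unless $\operatorname{dist}(s,u)>a$. Run the exploration with $T=0.8\log n$. By Lemma 2, we may condition on an outcome satisfying (3). Write $U=\mathrm e^{-a}Dk_s/m$.

*Step 1: captured nodes are reached through red half-edges.* We claim that every discovered $v_i$ on a capturing path has label at most $r_i$. Such a node is red, because a blue label is at least $\operatorname{dist}(s,v_i)$.

If $r_i\ge T+\varepsilon$, the claim holds because all labels are below $T+\varepsilon$. For $r_i<T+\varepsilon$, we show by induction that $v_i$ is in fact discovered with label at most $r_i$. This is true for $i=0$. Let $x$ be the half-edge from $v_{i-1}$ to $v_i$. If $v_{i-1}$ was discovered through $x$, then $v_i$ has a smaller label. Otherwise $x$ became active and red with $T_x\le r_i$, so its partner was revealed by time $r_i$. The claim follows.

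There are $O(\mathrm e^{T-a})$ red nodes, and the demand from $s$ to them is $O(n^{-0.18})U$. It remains to treat undiscovered $t$.

For an active $y$, consider paths to $t$ that begin with $y$ and then visit only undiscovered nodes. Let $\rho(y,t)\in[0,\infty]$ be the least sum of $X_v$ over the interior nodes of such a path. A capturing path leaves its last discovered node through an active red $x$. For every active blue $y$, we then have
$$T_x+\rho(x,t)<\operatorname{dist}(s,t)\le T_y+\rho(y,t). \tag{5}$$

*Step 2: grouping.* Let $J=\lfloor\mathrm e^{a-\varepsilon}(1-2\varepsilon)/(1+\varepsilon)\rfloor$. All final red times are at least $T+\varepsilon$. So by (3), up to any given time the active blue half-edges outnumber the red ones at least $J$ to one.

Process the red half-edges in order of time. This gives disjoint groups $\Gamma_x$, each consisting of one red $x$ and $J$ blue half-edges of time at most $T_x$.

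*Step 3: exchangeability.* The unrevealed pairing is uniform. We may generate it by drawing a uniform pairing and then relabeling by a permutation $\sigma$ that is uniform and independent within each group. Let $\rho'$ refer to the pairing before relabeling. The graph induced on the undiscovered nodes is unchanged, so $\rho(y,t)=\rho'(\sigma(y),t)$.

Before drawing $\sigma$, minimize $T_x+\rho'(y,t)$ over all red $x$ and all $y\in\Gamma_x$. If the minimum is at most $1.1\log n$, assign $t$ to one minimizing $y$.

Suppose $t$ is captured. By (5), it has been assigned. It cannot be assigned to $\sigma(y)$ for a blue $y\in\Gamma_{x'}$. Otherwise the minimum would equal $T_{x'}+\rho(y,t)\ge T_y+\rho(y,t)$, whereas (5) exhibits a smaller value.

Let $W(y)$ be the demand from $s$ assigned to $y$. The captured undiscovered demand is thus at most
$$\sum_{x\text{ red}}W(\sigma(x)).$$
Given the first pairing, these terms are independent, and their total mean is at most $d_s/(J+1)=O(U)$. By the counting bound, at most $2n^{0.3}$ nodes are assigned to any $y$. Hence
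$$W(y)\le2n^{0.3}RDk_sK/m^2=O(n^{-0.08})U.$$
By Bernstein's inequality, the sum exceeds its mean by $\varepsilon U/2$ with probability $\exp(-\Omega(n^{0.08}))$.

A union bound over sources and seeds gives $d(Q)\le d_s/(J+1)+\varepsilon U$. This implies (4). ∎

The argument needs no formula for the distribution of distances, and it allows near-ties to be broken adversarially.

### D. Bottleneck Optimality

The next proof uses the many-walks device of [11].

**Lemma 4 (Visits).** *Fix $w_v\in[0,C]$ and $0<L\le\log n$ before the graph is drawn, and put $\bar w=\sum_vk_vw_v/m$. Let the non-backtracking random walk that starts with a given link visit $u_1,u_2,\dots$, and set*
$$Z=\sum_{i\ge1}w_{u_i}\mathbf 1\Big\{\sum_{l<i}X_{u_l}\le L\Big\}.$$
*Whp, for every starting link, the expectation of $Z$ given the graph is at most $\bar wL/\mathbb EX+\varepsilon\log n$.*

*Proof.* Only the first $N=\lceil2\log n\rceil$ steps matter, so $Z=O(\log n)$. Fix the starting half-edge. Run $r=\lceil\log^2n\rceil$ independent walks in turn, revealing the pairing as needed. Say that a reveal collides if it lands at a visited node. Two collisions occur with probability $O((r^2N^2K/n)^2)=o(1/n)$.

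Until the second collision, the revealed graph has at most one cycle. It then contains at most two non-backtracking walks of a given length between two given nodes. So the next walk stays in it for $j=\lceil5\log_2\log n\rceil$ steps with probability $O(rN2^{-j})=o(1)$.

Once the walk uses an unrevealed half-edge, its later nodes can be coupled, with probability $1-o(1)$, to independent nodes chosen proportionally to degree. Wald's identity and the tail bound of Lemma 1 then bound the conditional mean of its $Z$ by $\bar wL/\mathbb EX+o(\log n)$.

By Azuma's inequality, the average of the $r$ values exceeds $\bar wL/\mathbb EX+\frac\varepsilon2\log n$ with probability $o(1/n)$. On a graph violating the lemma for this starting link, it does so with probability at least $1/2$, by Hoeffding's inequality. A violation therefore has probability $o(1/n)$, and there are $O(n)$ links. ∎

**Theorem 1 (Optimality on every link).** *Under (A1)–(A3), for every $\zeta\in(0,1)$ there is $\varepsilon>0$ such that whp both of the following hold.*

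*(i) Every feasible flow on $\varepsilon$-shortest paths has $\max_ef_e\le(1+\zeta)f^*$.*

*(ii) For all latencies, all $\tau^0\ge0$ and all $\lambda\ge3\varepsilon^{-1}B(2)\log n$, the WE under $\tau^0+\lambda\mu$ has $\max_ef_e\le(1+\zeta)f^*$.*

*Proof.* We prove (i) assuming only that pairs of good nodes use $\varepsilon$-shortest paths. By Lemma 2 and (A3), all other pairs together carry at most $2RD\sqrt{\log n}/m=o(f^*)$.

Fix a link $e$ and put $L=(\frac12+2\varepsilon)\log n$. Let $P$ be an $\varepsilon$-shortest path through $e$ between good nodes. Let $Q$ be its prefix ending with $e$. Let $Q'$ be the prefix of its reversal ending with the reverse link $\bar e$. By Lemma 3,
$$|Q|+|Q'|=\|P\|\le2L .$$
So $|Q|\le L$ or $|Q'|\le L$.

The flow of the first kind is at most $\sum d(Q)$, summed over paths $Q$ with a good source that end with $e$ and have $|Q|\le L$. The factor $k_s\mathrm e^{-|Q|}$ in (4) is exactly the probability that the non-backtracking random walk starting with $\bar e$ traces $Q$ backwards.

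Paths with $|Q|<a_0+1$ have $O(1)$ links and satisfy $d(Q)\le d_s=O(D/m)\,k_s\mathrm e^{-|Q|}$. They contribute $O(D/m)=o(f^*)$. For the remaining paths, apply Proposition 2 and then Lemma 4 with $w=\theta+C\varepsilon$. They contribute at most
$$\frac Dm\Big(\frac{(1+C\varepsilon)L}{\mathbb EX}+\varepsilon\log n\Big)\le\Big(\frac12+C\varepsilon\Big)f^*,$$
with a larger $C$ on the right. Here we used $\sum_vk_vX_v=(1+o(1))m\,\mathbb EX$.

The same argument for the transposed demand bounds the flow of the second kind. Choosing $\varepsilon$ small proves (i).

For (ii), replace each $\ell_e(x)$ by $\ell_e(\min\{x,2f^*\})$ and take a WE of the modified game. By Lemma 3 and (2), a $\mu$-shortest path between good nodes has at most $3\log n$ links. Its latencies and base tolls sum to at most $3B(2)\log n\le\lambda\varepsilon$. Every used path between good nodes is therefore $\varepsilon$-shortest.

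By the first part, all link flows are at most $(1+\zeta)f^*<2f^*$. The modified and true latencies agree there, so this flow is a WE of the true game. Uniqueness of link flows completes the proof. ∎

Together with Proposition 1, this shows that selfish users match the planner to any prescribed accuracy. By (i), even one arbitrary $\mu$-shortest path per pair does so.

### E. Uniqueness of the Degree Rule

Write $\mu(k,k')=\frac12\log((k-1)(k'-1))$.

**Theorem 2 (Every other rule fails).** *Assume (A1) and (A3), with all degrees in a fixed finite set $\mathcal K$ on which $q>0$. Let $\psi:\mathcal K^2\to(0,\infty)$ be symmetric and not a multiple of $\mu$. Let $\nu_{(u,v)}=\psi(k_u,k_v)$, except that on at most $\sqrt n$ links $\nu$ may be lowered to any nonnegative value.*

*For every $\kappa>1$ there is $C_\kappa$ such that, for large $n$ and with probability at least $1-1/\kappa$, the following holds. For all latencies, all $\tau^0\ge0$ and all $\lambda\ge C_\kappa B(\kappa)$, the WE under $\tau^0+\lambda\nu$ has $\max_ef_e>\kappa f^*$. So does every feasible flow on $\nu$-shortest paths.*

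*Proof.* Constants $c>0$ below do not depend on the parameters $j$ and $\eta$.

*Step 1: normalization.* Consider the matrix $\sqrt{q_n(k)q_n(k')}\,\mathrm e^{(\mu-h\psi)(k,k')}$. Its Perron eigenvalue is at least $2$ at $h=0$ and decreases strictly to $0$. It equals $1$ at some $h_n$, and $h_n\to h_\infty>0$.

The matrix $\sqrt{q(k)q(k')}$ also has Perron eigenvalue $1$. Since $\mu\ne h_\infty\psi$, strict monotonicity in the entries shows that $\mu-h_\infty\psi$ is positive somewhere.

Multiply $\psi$ and $\nu$ by $h_n$, which only rescales $\lambda$. There are now degrees $k_1,k_2$ and a constant $\gamma>0$ with $(\mu-\psi)(k_1,k_2)\ge\gamma$ for large $n$. The Perron vector gives a function $\phi$, bounded above and away from zero, for which
$$\Pi(k,k')=q_n(k')\,\mathrm e^{(\mu-\psi)(k,k')}\phi(k')/\phi(k)$$
is a Markov kernel.

*Step 2: distances.* We show that, for small fixed $\eta>0$, any given pair of nodes is whp within $\psi$-distance $(1+5\eta)\log n$.

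Explore from $s$ with one color. Label each node by the $\psi$-length of its tree path, and fire half-edges in order of the labels of their nodes. Run for $N=\lceil n^{1/2+\eta}\rceil$ steps. Whp there is no collision in the first $n^{0.4}$ steps, and there are at most $n^{3\eta}$ in all. So the exploration survives and ends with at least $N/2$ active half-edges.

Give a half-edge at a node of degree $k$ and label $\alpha$ the mass $\mathrm e^{-\alpha}\phi(k)/\sqrt{k-1}$. A step changes the total active mass $M$ by $O(1)$ times the fired mass. Because $\Pi$ is stochastic, the mean change is $O(N/n)$ times the fired mass.

For small $\eta$, the least active label reaches $\eta\log n$ within $n^{0.4}$ steps. At that moment at least $n^{c\eta}$ half-edges are active, each of mass $\Theta(n^{-\eta})$. Call their total mass $M_0$.

Stop early if $M$ leaves $[M_0/2,2M_0]$. This happens no later than the moment when the least label reaches $(\frac12+2\eta)\log n$, since then $M=O(n^{-\eta})$. The half-edges fired in a label window of length $\min\psi$ are all active at its start. So the fired masses up to the stop sum to $O(M_0\log n)$.

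The drift is therefore $o(M_0)$, and the martingale variance is $O(n^{-\eta}M_0\log n)=o(M_0^2)$. By Chebyshev's inequality, whp there is no early stop. All labels are then at most $(\frac12+2\eta)\log n+O(1)$. Two such explorations meet or are whp joined by an edge, as in Lemma 3. This proves the distance bound.

*Step 3: rich links.* Fix $j\ge1$. Call a link *rich* if its endpoint degrees are $(k_1,k_2)$ and these degrees keep alternating along every non-backtracking extension by up to $j$ links at either end.

Let $\beta$ be the product of $q_n(k)$ over the nodes of the corresponding two-sided tree. The expected number of rich links is $(1+o(1))\beta m$. So there are at most $\mathrm e^{j\gamma}\beta m$ of them, except with probability $C\mathrm e^{-j\gamma}$. This also holds for the simple graph.

Fix $s$. For $l=O(\log n)$, the expected number of simple paths from $s$ with prescribed degrees $b_0=k_s,b_1,\dots,b_l$ is at most
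$$C\prod_{i=1}^lq_n(b_i)\prod_{i=1}^{l-1}(b_i-1)\le C'\mathrm e^{\Psi}\prod_{i=1}^l\Pi(b_{i-1},b_i), \tag{6}$$
where $\Psi$ is their $\psi$-length.

Cut the nodes after $s$ into blocks of $2j+2$, and put $\beta_0=(q_n(k_1)q_n(k_2))^{j+1}$. Under $\Pi$, given the past, a block alternates with middle degrees $(k_1,k_2)$ with probability at least $c\beta_0\mathrm e^{2j\gamma}$.

Given the path, reveal the side trees of the alternating blocks one at a time. Abandon a block at its first collision, which spoils at most one other block. Thus at least half of these blocks are untouched when their turn comes. Each untouched block makes its middle link rich with conditional probability at least $(1-o(1))\beta/\beta_0$, since only $O(\log n)$ half-edges have been revealed.

Two Chernoff bounds now show that the path has at least $c\beta\mathrm e^{2j\gamma}l/j$ rich links, except with probability $2\mathrm e^{-c_jl}$. Here $c_j>0$ depends on $j$ but not on $\eta$.

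Put $l_0=\log n/(2\log\max\mathcal K)$ and $N_0=c\beta\mathrm e^{2j\gamma}l_0/j$. Call a path *poor* if its $\psi$-length is at most $(1+6\eta)\log n$ and it has fewer than $N_0$ rich links. There are $O(\sqrt n)$ paths from $s$ with fewer than $l_0$ links. By (6), the expected number of longer poor paths from $s$ is
$$O\big(n^{1+6\eta}\mathrm e^{-c_jl_0}\log n\big),$$
which is $o(n)$ once $\eta=\eta(j)$ is small.

Since $d_{st}=O(D/n^2)$, Markov's inequality and Step 2 give the following. Whp all but $o(D)$ of the demand has no poor path and has $\psi$-distance at most $(1+5\eta)\log n$.

*Step 4: overload.* Suppose the WE has $\max_ef_e\le\kappa f^*$, with $\lambda\ge2B(\kappa)/(\eta\min\psi)$. Compare each used path with a $\psi$-shortest one. This shows that all but $o(D)$ of the flow uses paths of $\nu$-length at most $(1+6\eta)\log n$. The same is immediate for a flow on $\nu$-shortest paths.

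Only $\sqrt n\,\kappa f^*=o(D)$ flow meets a lowered link. So at least $D/2$ flow crosses at least $N_0$ rich links. Some rich link then carries at least
$$\frac{DN_0}{2\mathrm e^{j\gamma}\beta m}\ge\frac{c\,\mathrm e^{j\gamma}}j\,f^*.$$
Choose $j$ so large that this exceeds $\kappa f^*$ and that $C\mathrm e^{-j\gamma}<1/(2\kappa)$. This is a contradiction. ∎

Theorem 1 also covers unbounded degrees, while Theorem 2 needs no non-lattice condition.

## V. DISCUSSION

**Comparison with FRC.** With at least two degree values, Theorem 2 applies to hop count and to the curvature factor $(\max\{0,-F_e\})^2$ of [2]. Triangles only lower this factor, and their expected number is bounded. The full penalty in [2] also contains a latency derivative. Theorem 2 covers it when that derivative is the same on all links, as for identical affine latencies.

For example, let $q(3)=q(4)=\frac12$. The logarithmic tolls on links of types $(3,3)$, $(3,4)$ and $(4,4)$ are in the ratio $1:1.29:1.58$, and $f^*\approx1.12\,D\log n/m$. Squared FRC charges in the ratio $1:2.25:4$. Its rich links are those surrounded by degree-three nodes, so at large multipliers it overloads links that it regards as the safest.

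**Demand shifts.** The proof of Theorem 1 bounds the total demand of the pairs that could use a given link. This quantity is linear and monotone in $d$. So, on the same event, every demand $d'\le\alpha d$ has bottleneck flow at most $(1+\zeta)\alpha f^*$, even if $d'$ is chosen after seeing the graph. The threshold on $\lambda$ then uses $B(2\alpha)$. In particular, uniform scaling preserves near-optimality.

**Conclusions.** Under (A1)–(A3), endpoint degrees suffice to make selfish routing nearly optimal on the worst link, and the right penalty is a logarithmic form of Forman's curvature. The results are asymptotic and concern bottleneck flow rather than total travel time. They do not apply to planar road networks, and (A2) excludes regular graphs. We leave open whether the factor $\log n$ in the multiplier can be removed, and what the rule should be for unequal capacities.
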